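# A short proof of the asymptotic continuation principle for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addi, Brogliato and Goeleven considered the variational inequality in $\mathbb R^n$ defined by a matrix $M$, a vector $q$ and a proper convex lower semicontinuous function with closed domain. They proved that it is solvable for every $q$ if the semi-complementarity problems of the matrices $(1-t)I+tM$, $0\le t\le1$, have only the zero solution. We give a three-paragraph proof from Brouwer's fixed point theorem, the proximation operator and the definitions. It uses neither degree theory nor the calculus of recession cones and functions. We also show that the principle implies Brouwer's theorem.

## 1 Introduction

The purpose of this paper is to simplify the proof of an existence theorem for the following problem: Find $u\in\mathbb R^n$ with $\Phi(u)<+\infty$ such that

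$$\langle Mu+q,v-u\rangle+\Phi(v)-\Phi(u)\ge0,\qquad\forall v\in\mathbb R^n. \tag{1}$$

The data are a matrix $M\in\mathbb R^{n\times n}$, a vector $q\in\mathbb R^n$ and a proper convex lower semicontinuous function $\Phi$.

For $\Phi$ with closed domain $D(\Phi)$, Addi, Brogliato and Goeleven [1] associated with (1) the semi-complementarity problem

$$z\in D(\Phi)_\infty,\qquad Mz\in D(\Phi_\infty)^*,\qquad\langle Mz,z\rangle\le0. \tag{2}$$

The notation is recalled in Section 2. Their *asymptotic continuation principle* [1, Theorem 1] states that (1) is solvable for every $q$, provided that (2) has only the zero solution whenever $M$ is replaced by a convex combination of $I$ and $M$. It is the basis of their study of circuits with diodes and operational amplifiers (see also [4] for such applications). The only proof known to us is the one in [1]. It combines the homotopy invariance of the Brouwer degree with estimates obtained from test vectors in (1), several rules of recession calculus and a lower bound on $\Phi$.

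We first give a shorter proof. Each pair $(u,w)$ with $w\in\partial\Phi(u)$ satisfies three relations that are immediate from the definitions and do not involve $M$, $q$ or the value $\Phi(u)$. The three conditions in (2) are the leading-order parts of these relations, so no estimate on (1) is needed. The pairs to which we apply them are the fixed points of an explicit bounded map, so no degree is needed either.

We keep from [1] the proximation operator and the normalization of an unbounded sequence, which is standard in recession analysis (see e.g. [2]). The radial truncation defining our map is the classical device for proving Schaefer's fixed point theorem [11]. The sequence it produces is an analogue of the exceptional sequences and families of Smith [12] and of Isac, Bulavski and Kalashnikov [7]. For complementarity problems, Isac [6] obtains such families from Leray–Schauder type alternatives.

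Then we deduce Brouwer's theorem from the principle in a few lines. Thus the one topological tool left in the proof is no stronger than the result being proved.

## 2 Mathematical Tools

This section lists everything used in the proof of Theorem 1. Throughout, $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $D(\Phi)=\{x:\Phi(x)<+\infty\}$, and a point $x_0\in D(\Phi)$ is fixed. The dual cone of $K\subset\mathbb R^n$ is $K^*=\{w:\langle w,e\rangle\ge0,\ \forall e\in K\}$.

• **[Recession cone and recession function]** We set

$$D(\Phi)_\infty=\{z:\ x_0+\lambda z\in\overline{D(\Phi)},\ \forall\lambda>0\},\qquad
\Phi_\infty(e)=\lim_{\lambda\to+\infty}\frac{\Phi(x_0+\lambda e)}{\lambda},$$

and $D(\Phi_\infty)=\{e:\Phi_\infty(e)<+\infty\}$. When $D(\Phi)$ is closed, these are exactly the definitions of [1]. With the closure written in the first formula, we need not assume that $D(\Phi)$ is closed.

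• **[Convex subdifferential]** We write $w\in\partial\Phi(u)$ if $u\in D(\Phi)$ and

$$\Phi(v)\ge\Phi(u)+\langle w,v-u\rangle,\qquad\forall v\in\mathbb R^n. \tag{3}$$

If $w\in\partial\Phi(u)$ and $w'\in\partial\Phi(u')$, then

$$x_0+s(u-x_0)\in D(\Phi),\qquad\forall s\in[0,1], \tag{4}$$

$$\langle w,e\rangle\le\Phi_\infty(e),\qquad\forall e\in\mathbb R^n, \tag{5}$$

$$\langle w-w',u-u'\rangle\ge0. \tag{6}$$

Indeed, (4) is the convexity of $D(\Phi)$. For (5), take $v=x_0+\lambda e$ in (3), divide by $\lambda$ and let $\lambda\to+\infty$. For (6), add (3) for $(u,w)$ at $v=u'$ to (3) for $(u',w')$ at $v=u$.

• **[Proximation operator]** By Moreau's theorem [10], there is a map $P_\Phi:\mathbb R^n\to\mathbb R^n$ such that

$$u=P_\Phi(y)\iff y-u\in\partial\Phi(u). \tag{7}$$

It is continuous: for $u=P_\Phi(y)$ and $u'=P_\Phi(y')$, relation (6) gives $\|u-u'\|^2\le\langle y-y',u-u'\rangle$, hence $\|u-u'\|\le\|y-y'\|$.

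• **[Brouwer's fixed point theorem]** A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point [3]. In particular, a continuous map $\mathbb R^n\to\mathbb R^n$ with bounded range has a fixed point, as one sees by restricting it to a closed ball containing its range.

## 3 Solvability of Linear Variational Inequalities

We denote problem (1) by $\mathbf{VI}(M,q,\Phi)$. By (3), it is the inclusion

$$-(Mu+q)\in\partial\Phi(u). \tag{8}$$

### 3.1 The asymptotic continuation principle

Let $\mathcal B(M,\Phi)$ be the solution set of (2), and put $M_t=(1-t)I+tM$.

**Definition 1** (after [1]). We write $(M,\Phi)\in\mathbf{AC}_n$ if $\mathcal B(M_t,\Phi)=\{0\}$ for all $t\in[0,1]$.

For closed $D(\Phi)$, the following statement is exactly [1, Theorem 1].

**Theorem 1.** *Let $\Phi$ be proper, convex and lower semicontinuous, and let $M\in\mathbb R^{n\times n}$. If $(M,\Phi)\in\mathbf{AC}_n$, then $\mathbf{VI}(M,q,\Phi)$ is solvable for every $q\in\mathbb R^n$.*

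**Proof:** Suppose that there is no solution for some $q$. For each integer $k\ge1$, set $\theta_k(x)=k/\max\{k,\|x\|\}\in\,]0,1]$. The map

$$x\mapsto P_\Phi\big(\theta_k(x)(I-M)x-q\big)$$

is continuous, and its range is bounded since $\|\theta_k(x)x\|\le k$. It therefore has a fixed point $u_k$. With $t_k=\theta_k(u_k)$, relation (7) gives

$$w_k:=t_k(I-M)u_k-q-u_k=-(M_{t_k}u_k+q)\in\partial\Phi(u_k).$$

Since $u_k$ does not solve (8), we have $t_k\ne1$, that is, $r_k:=\|u_k\|>k$. Along a subsequence, $t_k\to t\in[0,1]$ and

$$u_k/r_k\to z,\qquad w_k/r_k\to-M_tz,\qquad\|z\|=1.$$

Let $\lambda>0$ and $e\in D(\Phi_\infty)$. As soon as $r_k\ge\lambda$, relations (4), (5) and (6) give

$$x_0+\lambda\,\frac{u_k-x_0}{r_k}\in D(\Phi),\qquad
\Big\langle\frac{w_k}{r_k},e\Big\rangle\le\frac{\Phi_\infty(e)}{r_k},\qquad
\Big\langle\frac{w_k-w_1}{r_k},\frac{u_k-u_1}{r_k}\Big\rangle\ge0. \tag{9}$$

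In the limit,

$$x_0+\lambda z\in\overline{D(\Phi)},\qquad\langle M_tz,e\rangle\ge0,\qquad\langle M_tz,z\rangle\le0.$$

As $\lambda$ and $e$ are arbitrary, $z$ is a unit vector in $\mathcal B(M_t,\Phi)=\{0\}$, a contradiction. ∎

**Remark 1.** Both this proof and that of [1] rely on Moreau's theorem. The following ingredients of the proof in [1] have been removed:

i) the Brouwer degree, with its solution, normalization and homotopy invariance properties, and the choice of a sphere free of fixed points along the whole homotopy;

ii) the three rules $D(\Phi_\infty)\subset D(\Phi)_\infty$, $\ D(\Phi)+D(\Phi)_\infty\subset D(\Phi)$ and $\Phi(x+e)-\Phi(x)\le\Phi_\infty(e)$, which serve there to test the inequality at $v=u_k+e$;

iii) the lower bound $\Phi(x)\ge-a\|x\|+b$ and the term-by-term estimate of the inequality at $v=x_0$.

The truncation $\theta_k$ replaces i), and the one-line facts (5) and (6) replace ii) and iii).

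### 3.2 Approximation and solvability conditions

The second existence theorem of [1] is proved there by a second round of estimates. It also follows directly from (9).

**Corollary 1.** *Suppose that $\mathcal B(M,\Phi)=\{0\}$ and let $q\in\mathbb R^n$. If $\mathbf{VI}(N_k,q,\Phi)$ is solvable for each term of a sequence of matrices $N_k\to M$, then $\mathbf{VI}(M,q,\Phi)$ is solvable.*

**Proof:** Choose $u_k$ such that $w_k:=-(N_ku_k+q)\in\partial\Phi(u_k)$. Suppose that $(u_k)$ is unbounded. Along a subsequence, $r_k=\|u_k\|\to+\infty$, $u_k/r_k\to z$ with $\|z\|=1$, and $w_k/r_k\to-Mz$. Relations (9) hold for these pairs too, and their limit gives $z\in\mathcal B(M,\Phi)$, a contradiction.

Hence $(u_k)$ has a cluster point $u$. By (7), $u_k=P_\Phi(u_k-N_ku_k-q)$. By continuity, $u=P_\Phi(u-Mu-q)$, which is (8). ∎

The choice $N_k=M+\frac1kI$, for large $k$, gives [1, Theorem 2].

### 3.3 Bounded domains and fixed points

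Since (1) involves only a matrix, one may hope for a proof of Theorem 1 by convexity alone. The next result shows that any proof of Theorem 1 is, after a few more lines, a proof of Brouwer's theorem.

The corresponding fact for *nonlinear* variational inequalities is well known (see e.g. [5, Section 4.1]). To stay with linear ones, we lift the graph of the map to a paraboloid. The idea of forcing one variable to copy another comes from the imitation games of McLennan and Tourky [8].

**Proposition 1.** *Theorem 1 for $n=2m+1$, restricted to indicator functions of nonempty compact convex sets, implies Brouwer's fixed point theorem in $\mathbb R^m$.*

**Proof:** Let $X\subset\mathbb R^m$ be nonempty, compact and convex, and let $f:X\to X$ be continuous. Put $p(x)=(x,f(x),\|x\|^2)$. The convex hull $C$ of the compact set $p(X)\subset\mathbb R^{2m+1}$ is compact. Let $\Phi$ be $0$ on $C$ and $+\infty$ elsewhere, and set

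$$M(x,y,\rho)=(-2y,0,0),\qquad q=(0,0,1).$$

Since $D(\Phi)_\infty=\{0\}$, we have $(M,\Phi)\in\mathbf{AC}_{2m+1}$. Theorem 1 gives a solution $u=(\bar x,\bar y,\bar\rho)\in C$, and $\bar y\in X$ because $X$ is convex. Inequality (1) says that $u$ minimizes over $C$ the linear form

$$\ell(x,y,\rho)=\rho-2\langle\bar y,x\rangle.$$

Now $\ell(p(x))=\|x-\bar y\|^2-\|\bar y\|^2$. Thus $p(\bar y)$ is the only minimizer of $\ell$ on $p(X)$, and hence on its convex hull $C$. It follows that $u=p(\bar y)$, and the second components give $\bar y=f(\bar y)$. ∎

## 4 Conclusions

The semi-complementarity conditions are the limits at infinity of three elementary facts about a convex function: its domain is convex, its subgradients are dominated by its recession function, and its subdifferential is monotone. Applied to the fixed points of a truncated proximation map, these facts prove the asymptotic continuation principle in full. The only topological input is Brouwer's theorem, which the principle itself implies.
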